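\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\Zbar}{\bar{\bs{Z}}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bhat}{\widehat{\bs{\beta}}}
\newcommand{\Sig}{\bs{\Sigma}}
\newcommand{\That}{\widehat{\bs{\Theta}}}
\newcommand{\Vhat}{\widehat{\mathcal{V}}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\cS}{\mathcal{S}}
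\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A short proof of the validity of confidence intervals for high-dimensional Cox models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{YBS} on the asymptotic normality of the debiased Lasso in Cox models with time-dependent covariates and unrestricted follow-up. The proof involves no truncation, no uniform convergence in time and no decoupling, and it dispenses with the conditions on the smoothness of the covariates and on the distribution of the observed times. We make explicit two requirements that the original argument uses tacitly, concerning the constant in the Lasso penalty and the size of the linear predictor. The latter is weakened here, and a counterexample shows that it cannot be omitted.
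\end{abstract}

\section{Introduction}

In the proportional hazards model of \citet{Cox72}, an individual with $p$-variate covariate process $\Z(\cdot)$ fails at time $t$ with hazard rate
\begin{equation}\label{eq:cox}
\lambda_0(t)\exp\{\bbeta^{o\top}\Z(t)\},
\end{equation}
where both the function $\lambda_0$ and the vector $\bbeta^o\in\mathbb{R}^p$ are unknown. For fixed $p$, inference for $\bbeta^o$ from $n$ censored observations rests on the theory of \citet{AG}. For $p$ possibly much larger than $n$, \citet{YBS}, henceforth YBS, adapted the debiased Lasso of \citet{ZZ} and \citet{vdG} to this model, and their main theorem asserts that linear functionals of the resulting estimator are asymptotically normal. Our references to their hypotheses and numbering are to the 2018 arXiv version.

The main obstacle is that the score involves a weighted average of the covariates over the risk set, and this average is unstable once few individuals remain. \citet{FNL}, \citet{Kong} and \citet{Xia} stop the study while a positive fraction of the population is still at risk, and the recent work of \citet{FGLL} also has a fixed end of study. YBS make no such restriction. They truncate the time axis, prove uniform convergence of the risk-set average by discretisation, approximate the score by a sum of independent terms, and control the Hessian by decoupling a martingale with unbounded increments. We know of no other proof in their setting.

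Three observations allow us to avoid all of these steps. First, if a bounded predictable quantity is centred at its risk-set average, then its values at successive failures are \emph{bounded} martingale differences. This one fact gives the concentration of the score, the comparison of the Hessian with its proxies, and the central limit theorem. Second, the error in the risk-set average then enters only through a single non-negative integral. Its expectation can be bounded one time point at a time, and the size of the risk set cancels from the calculation. Third, one deterministic expansion of the score yields both the rate of the Lasso and the bound on the non-linear remainder. This expansion also settles a point in the original argument. With $d_o$ denoting the sparsity of $\bbeta^o$, the estimates combined at the end of the proof of Proposition~5 of YBS are quadratic in $d_o$, whereas their hypothesis \textbf{(A4)(c)} is linear in $d_o$. Our remainder is linear in $d_o$, so the hypothesis suffices as stated.

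Several ingredients are borrowed. The view of the score as a martingale indexed by failures goes back to \citet{Cox75} and \citet{Wong}, and is used for tail bounds by \citet[Lemma~3.3]{Huang} and \citet{HY}. The variance decomposition in Proposition~\ref{prop:info} is also used by \citet{Huang} and YBS. Lemma~\ref{lem:exp} is a relative of expansions in \citet{HP}, \citet[Lemma~3.2]{Huang} and \citet{BFL}, and \citet{vdG} bound the analogous remainder in generalised linear models by the prediction error. Our treatments of the Lasso and of the precision matrix estimator follow \citet{Huang} and \citet{CLL} respectively. Everything that we need from these sources is proved below.

Section~\ref{sec:methods} recalls the estimator, Section~\ref{sec:theory} contains the theorem and its complete proof, and the Appendix gives the counterexample. As for notation, $\|\cdot\|_1$ is the $\ell_1$ norm of a vector, $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix, and $\|\cdot\|_{\mathrm{op},1}$ is the largest $\ell_1$ norm of a column of a matrix. We write $\bv^{\otimes2}:=\bv\bv^\top$, $\bv_J:=(v_j)_{j\in J}$ and $\bs{e}_j$ for the $j$th standard basis vector, and set $0/0:=0$. The model may vary with $n$, but constants do not.

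\section{Methodology}\label{sec:methods}

Let the failure time $\tilde T$ have hazard rate~\eqref{eq:cox} given the covariate process, and let the censoring time $U$ be conditionally independent of $\tilde T$ given that process. Put $T:=\min(\tilde T,U)$ and $\delta:=1_{\{\tilde T\le U\}}$. The data are $n$ independent copies $(T_i,\delta_i,\Z_i(\cdot))$ of $(T,\delta,\Z(\cdot))$. The time set $\cT$ runs from $0$ to the upper end of the support of $T$, which may be infinite, and integrals without limits are over $\cT$. Define
\[
N_i(t):=\delta_i1_{\{T_i\le t\}},\quad
\tilde w_i(t,\bbeta):=1_{\{T_i\ge t\}}e^{\bbeta^\top\Z_i(t)},\quad
w_i(t,\bbeta):=\frac{\tilde w_i(t,\bbeta)}{\sum_j\tilde w_j(t,\bbeta)},
\]
as well as $\bar N:=n^{-1}\sum_iN_i$ and $\Zbar(t,\bbeta):=\sum_iw_i(t,\bbeta)\Z_i(t)$. We omit the argument $\bbeta$ when it equals $\bbeta^o$, and often omit $t$. With respect to the natural filtration, $N_i$ has intensity $\tilde w_i\lambda_0$, and almost surely no two failures coincide.

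\subsection{Initial estimator}

The normalised log-partial likelihood $\ell(\bbeta):=n^{-1}\sum_i\delta_i\log w_i(T_i,\bbeta)$ is concave and non-positive. Its gradient, and its negative Hessian at $\bbeta^o$, are
\[
\dot\ell(\bbeta)=\frac1n\sum_{i=1}^n\int\{\Z_i(t)-\Zbar(t,\bbeta)\}\,dN_i(t),\qquad
\bH:=\int\sum_{i=1}^nw_i(\Z_i-\Zbar)^{\otimes2}\,d\bar N.
\]
For $\lambda>0$, let $\bhat$ be any minimiser of $-\ell(\bbeta)+\lambda\|\bbeta\|_1$, and write $\bD:=\bhat-\bbeta^o$. The optimality conditions read
\begin{equation}\label{eq:kkt}
\|\dot\ell(\bhat)\|_\infty\le\lambda,\qquad
\dot\ell_j(\bhat)=\lambda\sgn(\hat\beta_j)\ \text{ whenever }\hat\beta_j\ne0.
\end{equation}

\subsection{The estimator of the precision matrix}

With $\bmu(t):=\E\{\tilde w_1(t)\Z_1(t)\}/\E\tilde w_1(t)$, the population information matrix and its sample counterpart are
\[
\Sig:=\E\int(\Z_1-\bmu)^{\otimes2}\,dN_1,\qquad
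\Vhat(\bbeta):=\frac1n\sum_{i=1}^n\int\{\Z_i(t)-\Zbar(t,\bbeta)\}^{\otimes2}\,dN_i(t).
\]
We abbreviate $\Vhat(\bbeta^o)$ to $\bV$. For a second tuning parameter $\lambda_n>0$, YBS estimate $\Sig^{-1}$ by the matrix $\That=(\That_1,\ldots,\That_p)^\top$ with
\begin{equation}\label{eq:clime}
\That_j\in\argmin_{\bs{b}\in\mathbb{R}^p}\bigl\{\|\bs{b}\|_1:\|\Vhat(\bhat)\bs{b}-\bs{e}_j\|_\infty\le\lambda_n\bigr\},
\end{equation}
which may be defined arbitrarily if the constraint set is empty. Their debiased estimator is $\widehat{\bs{b}}:=\bhat+\That\dot\ell(\bhat)$. Given $\bc\in\mathbb{R}^p$, put $\bu:=\Sig^{-1}\bc$. Since $\bc^\top\bD=\bu^\top\Sig\bD$,
\begin{equation}\label{eq:decomp}
\bc^\top(\widehat{\bs{b}}-\bbeta^o)=\bu^\top\dot\ell(\bbeta^o)+R_1+R_2+R_3,
\end{equation}
where
\begin{gather*}
R_1:=\bc^\top(\That-\Sig^{-1})\dot\ell(\bhat),\qquad R_2:=\bu^\top(\Sig-\bH)\bD,\\
R_3:=\bu^\top\{\dot\ell(\bhat)-\dot\ell(\bbeta^o)+\bH\bD\}.
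\end{gather*}
In this decomposition the error of $\That$ appears only once, multiplied by a vector that~\eqref{eq:kkt} already controls.

\section{Theory}\label{sec:theory}

\subsection{Assumptions and main result}

We list the hypotheses of YBS under their original labels.\footnote{We have corrected evident misprints in the placing of the suprema in \textbf{(A1)} and in the sign of the Hessian in \textbf{(A4)(a)}.} Let $\cS:=\{j:\beta_j^o\ne0\}$, let $\cN$ be its complement and let $d_o:=|\cS|$. Let $A:=\|\Sig^{-1}\|_{\mathrm{op},1}$, and let $r$ be the largest number of non-zero entries in a column of $\Sig^{-1}$.
\begin{description}
\item[(A1)] \textbf{(a)} $\Z(\cdot)$ is predictable, and $\sup_{t\in\cT}\|\Z(t)\|_\infty\le K$ almost surely for a constant $K$. \textbf{(b)} Its paths are Lipschitz in $\|\cdot\|_\infty$ with a deterministic constant.
\item[(A2)] $T$ has a bounded density, and $\E T^\alpha<\infty$ for some $\alpha>0$.
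\item[(A3)] \textbf{(a)} $p=o(e^{n^a})$ for all $a>0$. \textbf{(b)} $d_o=o\bigl(n^{1/2}/\log^{1/2}(np)\bigr)$.
\item[(A4)] \textbf{(a)} $1/\kappa=O_p(1)$, where
\[
\kappa^2:=\inf\bigl\{d_o\,\bv^\top\bH\bv/\|\bv_\cS\|_1^2:\bv\ne\bs{0},\ \|\bv_\cN\|_1\le2\|\bv_\cS\|_1\bigr\}.
\]
\textbf{(b)} $\max_j\Sigma_{jj}=O(1)$. \textbf{(c)} For some $\delta_0>0$,
\[
A^2\gamma_nr\log^{1/2}(np)\to0,\quad\text{where}\quad
\gamma_n:=\max\biggl\{\frac{d_o\log(np)}{n^{1/2}},\,n^{-(1/3-\delta_0)}\biggr\}.
\]
\end{description}

Two further requirements are implicit in their argument. The first concerns the constant in the choice $\lambda\asymp n^{-1/2}\log^{1/2}(np)$. YBS take the rate of the Lasso from Theorem~3.2 of \citet{Huang}, which in the present notation prescribes $n\lambda^2=72K^2\log(2p/\varepsilon)$ for an error probability $\varepsilon$. We therefore understand this choice to include
\begin{equation}\label{eq:lambda}
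p\exp\{-n\lambda^2/(72K^2)\}\to0,
\end{equation}
and make no claim for smaller penalties. Condition~\eqref{eq:lambda} holds if $\lambda\ge9Kn^{-1/2}\log^{1/2}(np)$, and holds for every implied constant if $p=n^{o(1)}$.

Second, YBS treat $e^{K\|\bbeta^o\|_1}$ as a constant. For instance, in the proof of their Proposition~3, the assertion that $\epsilon_{n,*}=o(n^{-1/4+\delta})$ for all $\delta>0$ requires $\|\bbeta^o\|_1=o(\log n)$. We need only the following weaker condition.
\begin{description}
\item[(A0)] For all large $n$, $\sup_{t\in\cT}|\bbeta^{o\top}\Z(t)|\le\frac19\log n$ almost surely.
\end{description}
Apart from the constant $1/9$, this cannot be improved: Proposition~\ref{prop:counter} shows that under \textbf{(A1)}--\textbf{(A4)} alone, the theorem can fail when $\|\bbeta^o\|_1$ is of order $\log n$.

\begin{theorem}\label{thm:main}
Assume \textbf{(A0)}, \textbf{(A1)(a)}, \textbf{(A3)(a)}, \textbf{(A4)(a)} and \textbf{(A4)(c)}. Take $\lambda\asymp n^{-1/2}\log^{1/2}(np)$ satisfying~\eqref{eq:lambda}, and $\lambda_n\asymp A\gamma_n$. If $\|\bc\|_1=1$ and $\bc^\top\Sig^{-1}\bc\to\nu^2\in(0,\infty)$, then
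\[
n^{1/2}\bc^\top(\widehat{\bs{b}}-\bbeta^o)\stackrel{d}{\to}N(0,\nu^2)
\qquad\text{and}\qquad
\frac{n^{1/2}\bc^\top(\widehat{\bs{b}}-\bbeta^o)}{(\bc^\top\That\bc)^{1/2}}\stackrel{d}{\to}N(0,1).
\]
\end{theorem}

Thus the interval with endpoints $\bc^\top\widehat{\bs{b}}\pm z_{q/2}(\bc^\top\That\bc/n)^{1/2}$, where $z_{q/2}$ is the upper $q/2$ standard normal quantile, covers $\bc^\top\bbeta^o$ with probability tending to $1-q$. Conditions \textbf{(A1)(b)} and \textbf{(A2)} are not needed, while \textbf{(A3)(b)} and \textbf{(A4)(b)} follow from the others.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We study in turn the initial estimator, the first term in~\eqref{eq:decomp} and the three remainders. Besides basic properties of intensities and optional sampling, we use two classical facts about martingale differences $\xi_1,\ldots,\xi_n$ that are bounded in absolute value by a deterministic number $a_n$.
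\begin{itemize}
\item The Azuma--Hoeffding inequality \citep{Azuma}: for $x>0$, we have $\Prob(|\sum_k\xi_k|>x)\le2\exp\{-x^2/(2na_n^2)\}$.
\item The central limit theorem of \citet[Theorem~2.3]{McLeish}: for a triangular array of such sequences, if $a_n=o(n^{1/2})$ and $n^{-1}\sum_k\xi_k^2\to\nu^2\in(0,\infty)$ in probability, then $n^{-1/2}\sum_k\xi_k\stackrel{d}{\to}N(0,\nu^2)$.
\end{itemize}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this subsection. Note that $\|\bu\|_1\le A$. Also $1=(\Sig\Sig^{-1})_{11}\le4K^2A$, so $A$ is bounded away from zero. Hence \textbf{(A3)(a)} and \textbf{(A4)(c)} give
\begin{equation}\label{eq:rates}
(1+d_o)\lambda=o(\gamma_n),\qquad n^{1/2}d_o\lambda^2=O(\gamma_n),\qquad(1+A)^2\gamma_n\to0.
\end{equation}

\subsubsection{The initial estimator}

For a family $G=(G_1,\ldots,G_n)$ of scalar, vector or matrix-valued processes, define
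\[
\langle G\rangle:=\sum_{i=1}^nw_iG_i,\qquad
\cM(G):=\frac1n\sum_{i=1}^n\int(G_i-\langle G\rangle)\,dN_i.
\]
In particular, $\dot\ell(\bbeta^o)=\cM(\Z)$ and $\bH=\int\langle(\Z-\Zbar)^{\otimes2}\rangle\,d\bar N$.

\begin{lemma}\label{lem:mart}
Let $G_1,\ldots,G_n$ be predictable with values in $[-g,g]$, where $g$ is deterministic. Let $\xi_k:=(G_i-\langle G\rangle)(T_i)$ if the $k$th observed failure is that of individual $i$, and $\xi_k:=0$ if fewer than $k$ failures are observed. Then $\xi_1,\ldots,\xi_n$ are martingale differences, bounded by $2g$, with sum $n\cM(G)$. Consequently, for $x>0$,
\[
\Prob\{|\cM(G)|>x\}\le2e^{-nx^2/(8g^2)}.
\]
\end{lemma}

\begin{proof}
The process $t\mapsto\sum_i\int_0^t(G_i-\langle G\rangle)\,dN_i$ is bounded by $2gn$, and its compensator vanishes because $\sum_i(G_i-\langle G\rangle)\tilde w_i=0$. It is therefore a bounded martingale. Apply optional sampling at the ordered failure times, taking the $k$th of these to be infinite if it does not occur. The increments are the $\xi_k$, and the tail bound is the Azuma--Hoeffding inequality.
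\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:exp}
There is a constant $C\ge1$, depending only on $K$, such that whenever $\|\bv\|_1\le1$,
\begin{align}
\|\dot\ell(\bbeta^o+\bv)-\dot\ell(\bbeta^o)+\bH\bv\|_\infty&\le C\,\bv^\top\bH\bv,\label{eq:exp}\\
\|\Vhat(\bbeta^o+\bv)-\bV\|_\infty&\le C\|\bv\|_1.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Fix an observed failure time $t$, and put $\bs{x}_i:=\Z_i(t)-\Zbar(t)$ and $y_i:=\bv^\top\bs{x}_i$. Then $\|\bs{x}_i\|_\infty\le2K$ and $|y_i|\le2K\|\bv\|_1\le 2K$, so $e^{y_i}=1+y_i+O(y_i^2)$. Moreover $\langle\bs{x}\rangle=\bs{0}$, $\langle y\rangle=0$ and $\langle e^y\rangle\ge1$. Hence
\begin{equation}\label{eq:tilt}
\Zbar(t,\bbeta^o+\bv)-\Zbar(t)=\frac{\langle\bs{x}e^y\rangle}{\langle e^y\rangle}
=\frac{\langle\bs{x}y\rangle+O(\langle y^2\rangle)}{1+O(\langle y^2\rangle)}
=\langle\bs{x}y\rangle+O(\langle y^2\rangle),
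\end{equation}
entrywise, with constants depending only on $K$. On integrating against $d\bar N$, the left-hand side becomes $\dot\ell(\bbeta^o)-\dot\ell(\bbeta^o+\bv)$, while $\langle\bs{x}y\rangle$ and $\langle y^2\rangle$ become $\bH\bv$ and $\bv^\top\bH\bv$. This proves~\eqref{eq:exp}. The right-hand side of~\eqref{eq:tilt} is also $O(\|\bv\|_1)$, which gives~\eqref{eq:lip} because $\|\bs{a}^{\otimes2}-\bs{b}^{\otimes2}\|_\infty\le4K\|\bs{a}-\bs{b}\|_\infty$ for $\bs{a},\bs{b}\in[-2K,2K]^p$.
\end{proof}

\begin{lemma}\label{lem:lasso}
We have $\|\bD\|_1=O_p(d_o\lambda)$ and $\bD^\top\bH\bD=O_p(d_o\lambda^2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mart} and~\eqref{eq:lambda}, the event $\{\|\dot\ell(\bbeta^o)\|_\infty\le\lambda/3\}$ has probability tending to one, and we work on it. Let $\bv:=s\bD$, where $s$ is the largest number in $(0,1]$ with $s\|\bD\|_1\le1/(2C)$. Using in turn~\eqref{eq:kkt}, the concavity of $\ell$ and~\eqref{eq:exp},
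\[
\lambda\|\bv_\cN\|_1-\lambda\|\bv_\cS\|_1\le\bv^\top\dot\ell(\bhat)\le\bv^\top\dot\ell(\bbeta^o+\bv)\le\frac\lambda3\|\bv\|_1-\frac12\bv^\top\bH\bv.
\]
Equivalently,
\begin{equation}\label{eq:basic}
3\bv^\top\bH\bv+4\lambda\|\bv_\cN\|_1\le8\lambda\|\bv_\cS\|_1.
\end{equation}
Thus $\|\bv_\cN\|_1\le2\|\bv_\cS\|_1$. If $d_o=0$, this forces $\bD=\bs{0}$. Otherwise~\eqref{eq:basic} and the definition of $\kappa$ give $\|\bv\|_1\le3\|\bv_\cS\|_1\le8d_o\lambda/\kappa^2$. By~\eqref{eq:rates} and \textbf{(A4)(a)}, this is less than $1/(2C)$ with probability tending to one, in which case $\bv=\bD$. The first claim follows, and~\eqref{eq:basic} then gives the second.
\end{proof}

\subsubsection{The dominant term}

The following proposition replaces the truncation, discretisation and decoupling arguments of YBS. It is the only place where \textbf{(A0)} is used.

\begin{proposition}\label{prop:info}
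We have $\|\bH-\Sig\|_\infty+\|\bV-\Sig\|_\infty=O_p(\lambda)$. This requires only \textbf{(A0)}, \textbf{(A1)(a)}, \textbf{(A3)(a)} and $\lambda\asymp n^{-1/2}\log^{1/2}(np)$.
\end{proposition}

\begin{proof}
Let $\widetilde{\Sig}:=n^{-1}\sum_i\int(\Z_i-\bmu)^{\otimes2}\,dN_i$. This is an average of independent matrices with mean $\Sig$ and entries bounded by $4K^2$, so $\|\widetilde{\Sig}-\Sig\|_\infty=O_p(\lambda)$ by the Azuma--Hoeffding inequality and a union bound. At each observed failure time, $\langle(\Z-\bmu)^{\otimes2}\rangle=\langle(\Z-\Zbar)^{\otimes2}\rangle+(\Zbar-\bmu)^{\otimes2}$. Therefore
\begin{align*}
\bV-\bH&=\cM\bigl((\Z-\Zbar)^{\otimes2}\bigr),\\
\widetilde{\Sig}-\bH&=\cM\bigl((\Z-\bmu)^{\otimes2}\bigr)+\int(\Zbar-\bmu)^{\otimes2}\,d\bar N.
\end{align*}
By Lemma~\ref{lem:mart} with $g=4K^2$ and a union bound, both $\cM$ terms are $O_p(\lambda)$ in $\|\cdot\|_\infty$. It now suffices to show that $D:=\int\|\Zbar-\bmu\|_\infty^2\,d\bar N$ has expectation $O(\lambda)$.

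Write $W:=\sum_i\tilde w_i$ and $\bs{S}:=\sum_i\tilde w_i(\Z_i-\bmu)=W(\Zbar-\bmu)$. Since $\bar N$ has intensity $W\lambda_0/n$,
\[
\E D=\frac1n\int\E\biggl\{\frac{\|\bs{S}(t)\|_\infty^2}{W(t)}\biggr\}\lambda_0(t)\,dt.
\]
Put $\rho:=n^{1/9}$, so that by \textbf{(A0)} each non-zero $\tilde w_i$ lies in $[1/\rho,\rho]$. Fix $t$ and condition on the risk set $\mathcal{R}_t:=\{i:T_i\ge t\}$, supposing that it has $m\ge1$ members. The corresponding $m$ summands of $\bs{S}(t)$ are conditionally independent, are centred by the definition of $\bmu(t)$, and have entries bounded by $2K\rho$. Hence
\[
\E\{\|\bs{S}(t)\|_\infty^2\mid\mathcal{R}_t\}\le\int_0^\infty\min\bigl\{1,2pe^{-x/(8K^2\rho^2m)}\bigr\}\,dx=8K^2\rho^2m\log(2ep).
\]
As $W(t)\ge m/\rho$, the factor $m$ cancels in the ratio. Moreover, with $\Lambda_0(t):=\int_0^t\lambda_0(s)\,ds$, we have $\Prob(\mathcal{R}_t\ne\emptyset)\le n\Prob(\tilde T\ge t)\le ne^{-\Lambda_0(t)/\rho}$. Substituting $x=\Lambda_0(t)$, we obtain
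\[
\E D\le\frac{8K^2\rho^3\log(2ep)}{n}\int_0^\infty\min\{1,ne^{-x/\rho}\}\,dx
=\frac{8K^2\log(2ep)\log(en)}{n^{5/9}},
\]
which is $o(n^{-1/2})$ by \textbf{(A3)(a)}.
\end{proof}

\begin{proposition}\label{prop:clt}
We have $n^{1/2}\bu^\top\dot\ell(\bbeta^o)\stackrel{d}{\to}N(0,\nu^2)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:mart} with $G_i=\bu^\top\Z_i$ expresses the left-hand side as $n^{-1/2}\sum_k\xi_k$. By~\eqref{eq:rates} and Proposition~\ref{prop:info}, we have $|\xi_k|\le2KA=o(n^{1/2})$ and
\[
\frac1n\sum_{k=1}^n\xi_k^2=\bu^\top\bV\bu=\bc^\top\Sig^{-1}\bc+O_p(A^2\lambda)=\nu^2+o_p(1).
\]
McLeish's theorem gives the result.
\end{proof}

\subsubsection{The remainder terms}

Let $\bs{\theta}_j$ denote the $j$th column of the symmetric matrix $\Sig^{-1}$.

\begin{proposition}\label{prop:rem}
We have $\max_j\|\That_j-\bs{\theta}_j\|_1=o_p\bigl(\log^{-1/2}(np)\bigr)$, and each of $R_1$, $R_2$ and $R_3$ is $o_p(n^{-1/2})$.
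\end{proposition}

\begin{proof}
By~\eqref{eq:lip}, Lemma~\ref{lem:lasso}, Proposition~\ref{prop:info} and~\eqref{eq:rates},
\[
\|\Vhat(\bhat)-\Sig\|_\infty=O_p\bigl((1+d_o)\lambda\bigr)=o_p(\gamma_n).
\]
So with probability tending to one, $A\|\Vhat(\bhat)-\Sig\|_\infty\le\lambda_n$. On this event every $\bs{\theta}_j$ is feasible in~\eqref{eq:clime}, and hence $\|\That_j\|_1\le\|\bs{\theta}_j\|_1\le A$. The vector $\bs{h}:=\That_j-\bs{\theta}_j$ then satisfies
\[
\|\bs{h}\|_\infty\le A\|\Sig\bs{h}\|_\infty
=A\bigl\|\{\Sig-\Vhat(\bhat)\}\That_j+\Vhat(\bhat)\That_j-\bs{e}_j\bigr\|_\infty\le2A\lambda_n.
\]
If $J$ is the support of $\bs{\theta}_j$, then $\|\bs{\theta}_j+\bs{h}\|_1\le\|\bs{\theta}_j\|_1$ implies $\|\bs{h}_{J^c}\|_1\le\|\bs{h}_J\|_1$. Thus $\|\bs{h}\|_1\le4rA\lambda_n$, and the first claim follows from \textbf{(A4)(c)}.

By~\eqref{eq:kkt}, we deduce that $|R_1|\le\lambda\max_j\|\That_j-\bs{\theta}_j\|_1=o_p(n^{-1/2})$. Finally, $\|\bD\|_1\le1$ with probability tending to one, and then~\eqref{eq:exp}, Lemma~\ref{lem:lasso} and Proposition~\ref{prop:info} give
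\[
|R_2|+|R_3|\le A\|\bH-\Sig\|_\infty\|\bD\|_1+CA\,\bD^\top\bH\bD=O_p(Ad_o\lambda^2).
\]
This is $o_p(n^{-1/2})$ by~\eqref{eq:rates}.
\end{proof}

\subsubsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substituting Propositions~\ref{prop:clt} and~\ref{prop:rem} into~\eqref{eq:decomp} gives the first limit. The second follows by Slutsky's theorem, since $|\bc^\top(\That-\Sig^{-1})\bc|\le\max_j\|\That_j-\bs{\theta}_j\|_1=o_p(1)$.
\end{proof}

\section*{Appendix}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that some condition such as \textbf{(A0)} is necessary. The idea is that a failure which occurs while one individual carries almost all of the weight contributes to $\Sig$, but contributes almost nothing to the partial likelihood.

\begin{proposition}\label{prop:counter}
There are models satisfying \textbf{(A1)}--\textbf{(A4)} with constants independent of $n$, with $K=1$ and $\|\bbeta^o\|_1\le5\log n+1$, and vectors $\bc$ with $\|\bc\|_1=1$ and $\bc^\top\Sig^{-1}\bc\to\nu^2\in(0,\infty)$, for which the following holds. For all tuning parameters as in Theorem~\ref{thm:main}, $n^{1/2}\bc^\top(\widehat{\bs{b}}-\bbeta^o)$ has a normal limit with variance strictly greater than $\nu^2$.
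\end{proposition}

\begin{proof}
\emph{The model.} Let $B:=5\log n$, $d:=\lceil B^2\rceil$, $p:=d+2$, $\epsilon:=n^{-1/10}$ and
\[
\bbeta^o:=(B,1/d,\ldots,1/d,0,0)^\top\in\mathbb{R}^p,
\]
so that $d_o=d$. Let $\lambda_0$ be the indicator of the union of the windows $I_k:=[3k,3k+1]$, $k=0,1,2,\ldots$. Let $X_1,\ldots,X_p$ be uniform on $\{-1,1\}$ and $J$ be uniform on $\{1,\ldots,n^3\}$, all independent. Set
\[
\Z(t):=\begin{cases}
(X_1/B,X_2,\ldots,X_{p-1},\epsilon^{1/2}X_p)^\top,&t\le1,\\
(-\min\{1,\mathrm{dist}(t,I_J)\},0,\ldots,0,X_p)^\top,&t\ge2,
\end{cases}
\]
and interpolate linearly on $[1,2]$. On $I_0$ the hazard is $e^\eta$, where $\eta:=X_1+d^{-1}\sum_{j=2}^dX_j\in[-2,2]$. It equals $1$ on $I_J$ and $n^{-5}$ on every other window. Independently, let $U$ be uniform on $[1,2]$ with probability $1-\epsilon$, and uniform on $[3n^3+1,3n^3+2]$ otherwise.

The covariates are bounded by $1$ and are $2$-Lipschitz. The density of $T$ is at most $e^2+1$, and $\E T^{1/30}\le2+\epsilon(5n^3)^{1/30}\le4$. Thus \textbf{(A1)}--\textbf{(A3)} and \textbf{(A4)(b)} hold.

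\emph{Late failures are uninformative.} With probability at least $1-2/n$, the $J_i$ are distinct and every individual $i$ observed to fail after time $1$ does so in $I_{J_i}$. At each such failure $w_i\ge1-n^{-4}$, so together these failures contribute $O(n^{-4})$ to each entry of $\bH$ and $\bV$. Let $\Sig_*$ be the information matrix of the model censored at time $1$. That model satisfies \textbf{(A0)}, so Proposition~\ref{prop:info} applies to it. Hence, for the full data,
\begin{equation}\label{eq:star}
\|\bH-\Sig_*\|_\infty+\|\bV-\Sig_*\|_\infty=O_p(\lambda).
\end{equation}

\emph{The two information matrices.} Given the covariates, the density of $\tilde T$ on $[0,1]$ is at least $a:=\exp(-2-e^2)$. In the positive semi-definite order, therefore,
\begin{equation}\label{eq:lower}
\Sig\succeq\Sig_*\succeq a\,\mathrm{Cov}\{\Z(0)\}=a\,\mathrm{diag}(B^{-2},1,\ldots,1,\epsilon).
\end{equation}
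The signs $X_{p-1}$ and $X_p$ affect neither failure nor censoring, so the last two rows and columns of $\Sig_*$ and $\Sig$ vanish off the diagonal. Their last two diagonal entries are $(q_n,\epsilon q_n)$ and $(q_n,\epsilon\tilde q_n)$ respectively, where $q_n:=\Prob(\tilde T\le1)$ and $\tilde q_n:=\Prob(\tilde T\le3n^3+1)$. Since $\eta-X_1\to0$ in probability,
\[
q_n\to q:=1-\E\exp(-e^{X_1})\in(0,1),\qquad\tilde q_n\to\tilde q:=1-(1-q)/e>q.
\]
By~\eqref{eq:lower}, the inverses of the leading $d\times d$ blocks have $\|\cdot\|_{\mathrm{op},1}$ norm at most $d^{1/2}B^2/a$. It follows that
\[
\|\Sig^{-1}\|_{\mathrm{op},1}\asymp\|\Sig_*^{-1}\|_{\mathrm{op},1}\asymp n^{1/10}.
\]
As $p=O(\log^2n)$, both matrices satisfy \textbf{(A4)(c)} with $\delta_0=1/10$, and they lead to the same order for $\lambda_n$.

Next, $p\lambda=o(\epsilon)$, so~\eqref{eq:star} and~\eqref{eq:lower} give $\bH\succeq\Sig_*/2$ with probability tending to one. In that case, by Cauchy--Schwarz,
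\[
\|\bv_\cS\|_1^2\le(B^2+d)\biggl(\frac{v_1^2}{B^2}+\sum_{j=2}^dv_j^2\biggr)\le\frac{4d}{a}\,\bv^\top\bH\bv
\]
for all $\bv$. Thus $\kappa^2\ge a/4$, and \textbf{(A4)(a)} holds.

\emph{The limit.} Take $\bc:=(1-\epsilon^{1/2})\bs{e}_{p-1}+\epsilon^{1/2}\bs{e}_p$. Then
\[
\bc^\top\Sig^{-1}\bc\to\nu^2:=1/q+1/\tilde q,\qquad\bc^\top\Sig_*^{-1}\bc\to2/q>\nu^2.
\]
Outside Proposition~\ref{prop:info}, Section~\ref{sec:proof} does not use \textbf{(A0)}, and uses the definition of $\Sig$ only through its symmetry and the bound $\|\Sig\|_\infty\le4K^2$. It therefore applies with $\Sig_*$ in place of $\Sig$ and~\eqref{eq:star} in place of that proposition, and yields $n^{1/2}\bc^\top(\widehat{\bs{b}}-\bbeta^o)\stackrel{d}{\to}N(0,2/q)$.
\end{proof}

\end{document}
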